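\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\e}{\varepsilon}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Near-minimax $\LL^p$ estimation of the jump rate for\\
piecewise-deterministic Markov processes\\ with unknown flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
\textbf{Abstract:} We estimate the jump rate $\lambda$ of a piecewise-deterministic Markov process in $\R^d$ from $n$ post-jump locations and inter-jumping times. The transition kernel and the flow $\Phi$ are unknown, and $\Phi$ need not be continuous or invertible. We assume that the conditional hazard $\lambda\circ\Phi$ has H\"older regularity $s>0$, that the flow stays bounded and does not empty the region of interest, and that the post-jump chain is uniformly ergodic and spread over this region, away from forced jumps. For $1\le p\le\infty$, we show that the minimax $\LL^p$ risk is $n^{-\alpha}$ up to logarithmic factors, where
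$$\alpha=\min\left\{\frac{s}{2s+d},\ \frac{s+1/p}{2s+d+1}\right\}.$$
Knowledge of the flow therefore leaves the exponent unchanged if and only if $p\le2+d/s$. The proof uses an entropy bound that follows from the semigroup property, and a prediction rule run backwards along the unobserved trajectories.

\section{Introduction}

We study how accurately the jump rate of a piecewise-deterministic Markov process (PDMP) can be recovered when the motion between jumps is neither known nor observed. These processes, due to Davis \cite{Davis}, alternate deterministic evolution and random jumps. On a Borel set $E\subset\R^d$, a PDMP is specified by three local characteristics:
\begin{itemize}
\item the flow, a Borel map $(t,x)\mapsto\Phi_tx$ from $\R_+\times\R^d$ to $\R^d$, with $\Phi_0=\mathrm{id}$ and $\Phi_{t+u}=\Phi_t\circ\Phi_u$;
\item the jump rate $\lambda:\R^d\to\R_+$;
\item the transition kernel $Q$, a Markov kernel from $\R^d$ to $E$.
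\end{itemize}
A Borel function $t^\star:E\to(0,\infty]$, usually the exit time from $E$, gives the time at which a jump is forced. Set
$$h(t,x)=\lambda(\Phi_tx),\qquad G(t,x)=\exp\left[-\int_0^th(u,x)\,\ud u\right].$$
From the post-jump location $Z_i=x$, the process follows the flow during a time $S_{i+1}$ with survival function $G(t,x)\ind_{\{t<t^\star(x)\}}$. It then jumps to $Z_{i+1}$, drawn from $Q(\cdot|\Phi_{S_{i+1}}x)$. We suppose that the $S_i$ are finite. The sequence $(Z_i)_{i\geq0}$ is a Markov chain, whose kernel is denoted by $R$.

The data are the pairs $Y_i=(S_{i+1},Z_i)$, $0\le i<n$. Since jump times are recorded, we need not exclude jumps of size zero. The data inform us about the conditional hazard $h$, a function of $d+1$ variables, and the target is its boundary value $\lambda=h(0,\cdot)$. The dynamics impose the relation
\begin{equation}\label{eq:shift}
h(t+u,x)=h(t,\Phi_ux).
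\end{equation}

Most results on this problem use a known flow. In dimension one, Krell \cite{Krell} obtains the rate $n^{-s/(2s+1)}$ for monotone flows with deterministic jumps. Krell and Schmisser \cite{KS} give an adaptive and nearly minimax estimator for more general transitions. In dimension $d$, Aza\"is and Muller-Gueudin \cite{AMG} smooth in time and space, then use the flow to select the best point at which to evaluate their estimate of $h$. Their pointwise rate is that of a $(d+1)$-dimensional problem. These methods are compared in \cite{AD}. Our starting point is the work of Aza\"is and Genadot \cite{AG}, which builds on \cite{ADG}. They show that, when $Q$ charges a fixed finite set, $\lambda$ can be estimated consistently on that set with no knowledge of the flow and no condition on its form.

It is natural to ask what this generality costs. Suppose that $h$ has regularity $s$. Smoothing it near $t=0$ gives the rate $n^{-s/(2s+d+1)}$. With a known flow, one can pool all the pairs $(t,z)$ such that $\Phi_tz$ is close to $x$, and hope for $n^{-s/(2s+d)}$. Related gains are known for hazards that depend only on an observed marker \cite{Nielsen,BIMNP}, and for regression constrained by a known partial differential equation \cite{Doumeche}. Here the marker $\Phi_tZ_i$ is hidden, and the equation that governs it is arbitrary.

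We prove that the mere existence of a flow satisfying \eqref{eq:shift} is enough to remove the time dimension. Three conditions are needed: regularity of $h$ and boundedness of the motion before forced jumps (Assumption \ref{a:reg}), absence of vacuum (Assumption \ref{a:vac}), and uniform ergodicity with a well-spread invariant law (Assumption \ref{a:erg}). Under these conditions we construct, on a cube $K$, an estimator such that
$$\int_K\big|\wh\lambda-\lambda\big|^{2+d/s}\le\frac{C(\log n)^C}{n}$$
with high probability (Theorem \ref{th:upper}). Up to logarithms, this is the known-flow rate in every $\LL^p$ with $p\le2+d/s$, and in particular in $\LL^2$. For larger $p$, the known-flow rate is unattainable on this class, and the same estimator still has the optimal exponent (Corollary \ref{cor:minimax}). Discrete transitions are allowed if their grid is fine enough in terms of $n$.

The construction has two steps. We first show that functions satisfying \eqref{eq:shift} have essentially the entropy of functions of $d$ variables. This lets us learn a dictionary of hazard curves. A good fit of $h$ in the interior does not, however, control its value at $t=0$. We therefore predict that value from the rest of the curve. Along a trajectory read backwards, these predictions form a sequential problem in which only few errors can occur.

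Several classical ideas are used. The dictionary is selected by the minimum distance method of Yatracos \cite{Yatracos}. The predictor is a variant of the weighted majority rule \cite{LW}, averaged over horizons as in progressive mixtures \cite{Yang}. The dyadic coding in the entropy bound is akin to the compression of strings with few distinct substrings \cite{KNP}. Denoising an orbit of an unknown system by matching similar windows appears in \cite{Lalley}.

Section \ref{s:2} contains the two deterministic results. Section \ref{s:3} presents the estimator and the minimax bounds, and Section \ref{s:4} gives examples. The proofs are in Appendix \ref{s:proofs}.

\section{Characterization of the jump rate}\label{s:2}

We work on
$$U=[0,1]^d\subset E,\qquad K=[1/4,3/4]^d,\qquad\Omega=[0,1]\times U.$$
These choices only fix the units of space and time. Let $s>0$ and $L\ge2^d$. The positive constants $c,C$ depend only on $(d,s,L)$ and may change from line to line. We assume that $n$ exceeds such a constant, and write $\ell=\log n$. The Lebesgue measure of a set $B$ is $|B|$. With $k=\lceil s\rceil-1$, the norm $\|\cdot\|_{C^s}$ is the maximum of the uniform norms of the derivatives of order at most $k$ and of the $(s-k)$-H\"older constants of those of order $k$.

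\begin{assumption}\label{a:reg}
We have $\|h\|_{C^s([0,1]\times\R^d)}\le L$. For $(t,x)\in\Omega$, $\Phi_tx\in[-L,L]^d$ and $t^\star(x)>1$.
\end{assumption}

\begin{assumption}\label{a:vac}
For every $t\in[0,1]$ and every Borel set $B\subset K$, $|B|\le L\,|\{z\in U:\Phi_tz\in B\}|$.
\end{assumption}

\noindent
The second condition says that the flow creates no vacuum in $K$. It cannot be dropped, even when the flow is known (Theorem \ref{th:lower}(iii)). Flows of smooth vector fields satisfy both assumptions in suitable units when $\lambda\in C^s$ (see Section \ref{s:4}).

Let $\mathcal H$ be the set of restrictions to $\Omega$ of the functions $\lambda\circ\Phi$ that satisfy Assumption \ref{a:reg}, as both $\lambda$ and $\Phi$ vary. It lies in a H\"older ball, whose $\e$-entropy is of order $\e^{-(d+1)/s}$. The entropy of $\mathcal H$ is much smaller.

\begin{proposition}\label{p:entropy}
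For $0<\e\le1/3$, there is an $\e$-net $\mathcal H_\e\subset\mathcal H$ for the uniform norm on $\Omega$ such that
$$\log\#\mathcal H_\e\le C\e^{-d/s}\log^C(1/\e).$$
\end{proposition}

We now turn to the boundary value. Suppose that $x=\Phi_uz$, and let $y=h(\cdot,z)$. By \eqref{eq:shift},
\begin{equation}\label{eq:orbit}
\lambda(x)=y(u)\qquad\text{and}\qquad h(t-u,x)=y(t)\quad\text{for }u\le t\le1.
\end{equation}
Recovering $\lambda(x)$ thus amounts to recovering $y(u)$ from a noisy version of $y$ on $[u,1]$. The following rule does this for most values of $u$.

Let $\mathcal C$ be a dictionary of at most $(n+1)^d$ continuous functions from $[0,1]$ to $[0,L]$. Fix $A>0$ and $\rho\ge1/n$, and set
$$\mathbb T=\left\{0,\tfrac1n,\dots,\tfrac{n-1}n\right\},\qquad H=\log(n\,\#\mathcal C),\qquad\theta=2(H+1)A.$$
Write $\sg_\theta(v)=\operatorname{sign}(v)\ind_{\{|v|>\theta\}}$. For $u\in\mathbb T$ and an integer $k\ge0$, define a family of test functions and a seminorm on $\LL^1([u,1])$ by
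$$\mathcal F_u=\big\{\sg_\theta(f-f')\ind_{[v,1]}:\ f,f'\in\mathcal C,\ v\in\mathbb T,\ v\ge u\big\},\qquad
\|g\|_{u,k}=\max_{\phi\in\mathcal F_u}\frac{\big|\int_u^1\phi g\big|}{A\|\phi\|_1+2^k\rho}.$$
This seminorm is nonincreasing in $u$ and in $k$. Given $g\in\LL^1([u,1])$, let $k$ be the smallest nonnegative integer such that $\min_{f\in\mathcal C}\|f-g\|_{u,k}\le2$, and put
\begin{equation}\label{eq:rule}
\Psi_u(g)=\frac{\sum_{f\in\mathcal C}f(u)\exp(-\|f-g\|_{u,k})}{\sum_{f\in\mathcal C}\exp(-\|f-g\|_{u,k})}.
\end{equation}

\begin{proposition}\label{p:predict}
Let $y:[0,1]\to[0,L]$ be continuous. Suppose that $y$ and the elements of $\mathcal C$ oscillate by at most $A$ on intervals of length $1/n$, and set
$$r(y)=\min_{f\in\mathcal C}\int_0^1\big(|f-y|-A\big)_+.$$
For each $u\in\mathbb T$, let $g_u\in\LL^1([u,1])$ satisfy $\|g_u-y\|_{u,0}\le1$. Then
$$\frac1n\sum_{u\in\mathbb T}\big(|\Psi_u(g_u)-y(u)|-\theta-3A\big)_+\le C\ell^3\big(\rho+r(y)\big).$$
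\end{proposition}

\noindent
No relation between the different $g_u$ is required. This matters because they will be computed from data collected at different points of the trajectory. Together with \eqref{eq:orbit}, the proposition describes $\lambda$ along most of a trajectory by a formula that involves neither $\Phi$ nor $z$.

\section{Estimation procedure}\label{s:3}

\begin{assumption}\label{a:erg}
The kernel $R$ has an invariant probability $\nu$, and $\|R^k(\cdot|x)-\nu\|_{TV}\le Le^{-k/L}$ for all $x\in E$ and $k\ge1$. For every closed axis-parallel cube $B\subset U$ with side at least $n^{-1/(2s+d)}$,
$$L^{-1}|B|\le\nu(B)\le L|B|.$$
\end{assumption}

\noindent
The law $\nu$ need not have a density, and the law of $Z_0$ is arbitrary. We set
$$p_*=2+\frac ds,\qquad b_n=\Big(\frac\ell n\Big)^{\frac1{2s+d}},\qquad\bar b_n=\Big(\frac\ell n\Big)^{\frac1{2s+d+1}},\qquad
\alpha(s,p)=\min\left\{\frac s{2s+d},\frac{s+1/p}{2s+d+1}\right\}.$$

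We start from an undersmoothed local polynomial estimator of $h$. Partition $\Omega$ into cubes $B$ with a common side in $[C_0b_n,2C_0b_n]$, where $C_0$ is a large constant. Let $\mathbf p_B$ be the vector of monomials of degree less than $s$ in the coordinates that map $B$ onto the unit cube, extended by zero outside $B$. With $m=\lfloor n/4\rfloor$, define
$$\wh\Gamma_B=\frac1{m|B|}\sum_{i=0}^{m-1}\int_0^{S_{i+1}}(\mathbf p_B\mathbf p_B^\top)(t,Z_i)\,\ud t,\qquad
\wh O_B=\frac1{m|B|}\sum_{i=m}^{2m-1}\mathbf p_B(Y_i),\qquad
\wh h_1=\sum_B\mathbf p_B^\top\wh\Gamma_B^{-1}\wh O_B.$$
The inverse of a singular matrix is taken to be zero. A second estimator $\wh h_2$ is computed in the same way from $Y_{2m},\dots,Y_{4m-1}$. We only use these estimators through their integrals against test functions.

\begin{proposition}\label{p:pilot}
Under Assumptions \ref{a:reg} and \ref{a:erg}, let $b_n^s\le\e\le1$ and let $\mathcal F$ be a finite deterministic family of bounded Borel functions on $\Omega$. With probability at least $1-2/n$,
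$$\forall\,\phi\in\mathcal F,\qquad\left|\int_\Omega\phi\,(\wh h_1-h)\right|\le C\e\|\phi\|_1+C\,\frac{\log(n\,\#\mathcal F)}{n\e}\,\|\phi\|_\infty.$$
The same holds for $\wh h_2$, and in that case $\mathcal F$ may depend on $Y_0,\dots,Y_{2m-1}$.
\end{proposition}

Fix a bounded function $\kappa$ supported in $[0,1]$, with $\int\kappa=1$ and $\int v^j\kappa(v)\,\ud v=0$ for all integers $1\le j<s$. For $x\in K$, let $[x]$ be a nearest point in the regular grid of $K$ with $(n+1)^d$ points. For $b_n\le b\le1/4$, set
$$\kappa_{x,b}(z)=b^{-d}\prod_{i=1}^d\kappa\big(\pm(z_i-[x]_i)/b\big),$$
where the signs depend only on $[x]$ and make the support lie in $K$. Since $n^{-\min(s,1)}\le b_n^s$, Taylor's formula gives, for $t\in[0,1]$,
\begin{equation}\label{eq:kernel}
\|\kappa_{x,b}\|_1\le C,\qquad\|\kappa_{x,b}\|_\infty\le Cb^{-d},\qquad\left|\int\kappa_{x,b}(z)h(t,z)\,\ud z-h(t,x)\right|\le Cb^s.
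\end{equation}

For each accuracy $\e\in[b_n^s,\bar b_n^s]$, we build an estimator $\wh\lambda_\e$. With a large constant $C_1$, its parameters are
$$a=C_1\e,\qquad A=6a,\qquad\rho=\frac{C_1\ell^{C_1}}{n\,\e^{1+d/s}}.$$

\paragraph{Dictionary.} Let $\wh g$ minimize over $g\in\mathcal H_\e$ the criterion
$$\Delta(g)=\max\left\{\Big|\int_\Omega\phi\,(\wh h_1-g)\Big|-a\|\phi\|_1\ :\ \phi=\sg_{4a}(g'-g''),\ g',g''\in\mathcal H_\e\right\}.$$
The dictionary $\mathcal C$ consists of the curves $\wh g(\cdot,z)$, $z\in\{0,1/n,\dots,1\}^d$.

\paragraph{Prediction.} With the rule \eqref{eq:rule} associated with $(\mathcal C,A,\rho)$, set for $x\in K$
$$\wt h(t,x)=\int\kappa_{x,\e^{1/s}}(z)\,\wh h_2(t,z)\,\ud z,\qquad
\wh\lambda_\e(x)=\frac1n\sum_{u\in\mathbb T}\Psi_u\big(\wt h(\cdot-u,x)\big).$$

\paragraph{Combination of the scales.} Let $\e_j=2^{-j}\bar b_n^s$, let $J$ be the last index with $\e_J\ge b_n^s$, and let $\eta_j=C_2\ell\e_j$, where $C_2$ is a large constant. Start from the boundary kernel estimator
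$$\wh\lambda^{(0)}(x)=\int_\Omega\bar b_n^{-1}\kappa(t/\bar b_n)\,\kappa_{x,\bar b_n}(z)\,\wh h_1(t,z)\,\ud t\,\ud z.$$
For $1\le j\le J$, let $\wh\lambda^{(j)}(x)$ be the projection of $\wh\lambda_{\e_j}(x)$ onto the closed interval with center $\wh\lambda^{(j-1)}(x)$ and radius $\eta_{j-1}$. The final estimator $\wh\lambda(x)$ is the projection of $\wh\lambda^{(J)}(x)$ onto $[0,L]$. It depends only on the data and on $(d,s,L)$.

\begin{theorem}\label{th:upper}
Under Assumptions \ref{a:reg}, \ref{a:vac} and \ref{a:erg}, with probability at least $1-C\ell/n$,
$$\int_K\big|\wh\lambda-\lambda\big|^{p_*}\le\frac{C\ell^C}n\qquad\text{and}\qquad\sup_K\big|\wh\lambda-\lambda\big|\le C\ell\,\bar b_n^s.$$
On the same event, $\|\wh\lambda-\lambda\|_{\LL^p(K)}\le C\ell^Cn^{-\alpha(s,p)}$ for all $1\le p\le\infty$.
\end{theorem}

The lower bounds hold even when the transition kernel is known and there are no forced jumps.

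\begin{theorem}\label{th:lower}
Let $\nu$ be any probability on $U$ satisfying the bounds on cubes in Assumption \ref{a:erg}. Consider processes with $E=\R^d$, $t^\star=\infty$, $Q(\cdot|x)=\nu$ and $Z_0\sim\nu$ that satisfy Assumption \ref{a:reg}. For $1\le p\le\infty$, the largest value of the risk $\mathbb E\|\check\lambda-\lambda\|_{\LL^p(K)}$ of any estimator $\check\lambda$ is at least
\begin{enumerate}
\item[(i)] $c\,n^{-s/(2s+d)}$, for a known translation flow that satisfies Assumption \ref{a:vac};
\item[(ii)] $c\,n^{-(s+1/p)/(2s+d+1)}$, when the flow is unknown and satisfies Assumption \ref{a:vac};
\item[(iii)] $c\,n^{-s/(2s+d+1)}$, for a known flow, depending on $n$, that violates Assumption \ref{a:vac}.
\end{enumerate}
\end{theorem}

Let $\mathcal R_n(p)=\inf_{\check\lambda}\sup\mathbb E\|\check\lambda-\lambda\|_{\LL^p(K)}$, where the supremum is over all the processes satisfying Assumptions \ref{a:reg}, \ref{a:vac} and \ref{a:erg}. Let $\mathcal R_n^{\rm known}(p)$ be the same quantity when the estimator may also use $\Phi$.

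\begin{corollary}\label{cor:minimax}
For $d\ge1$, $s>0$ and $1\le p\le\infty$,
$$c\,n^{-\alpha(s,p)}\le\mathcal R_n(p)\le C\ell^Cn^{-\alpha(s,p)}\qquad\text{and}\qquad
c\,n^{-\frac s{2s+d}}\le\mathcal R_n^{\rm known}(p)\le C(\ell/n)^{\frac s{2s+d}}.$$
The two risks have the same exponent if and only if $p\le2+d/s$.
\end{corollary}

The regularity need not be known.

\begin{corollary}\label{cor:adapt}
Fix $0<s_-<s_+$, and allow the constants to depend on $(d,s_-,s_+,L)$. There is one estimator with the following property. For every $s\in[s_-,s_+]$, if Assumption \ref{a:reg} holds with $s$, Assumption \ref{a:vac} holds, and Assumption \ref{a:erg} holds with $s_-$, then its $\LL^p(K)$ risk is at most $C\ell^Cn^{-\alpha(s,p)}$ for all $1\le p\le\infty$.
\end{corollary}

\begin{remark}
We do not determine the optimal powers of $\log n$. The computation of $\wh g$ is an exhaustive search over a net, so the procedure is not computationally efficient. The flows used in Theorem \ref{th:lower}(ii) are smooth and uniformly bi-Lipschitz, but their vector fields are not uniformly Lipschitz. For $p>p_*$, we therefore do not claim optimality over subclasses of uniformly smooth vector fields.
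\end{remark}

\section{Illustration}\label{s:4}

Suppose that $\lambda\in C^s(\R^d)$, that $\Phi$ is the flow of an unknown vector field $v\in C^{\max(s,1)}(\R^d)$, and that $t^\star$ is the exit time from an open set $E\supset U$. After a change of time unit, $|v|\le1/4$ and $t^\star>1$ on $U$. Then $h$ is of class $C^s$. The maps $\Phi_t$, $t\le1$, are uniformly bi-Lipschitz bijections, and $\Phi_t^{-1}(K)\subset U$. Hence Assumptions \ref{a:reg} and \ref{a:vac} hold for $L$ large enough.

By Doeblin's condition, Assumption \ref{a:erg} holds if the restrictions of the laws $Q(\cdot|x)$ to $U$ have densities bounded above and below, uniformly in $x$. The reference measure may be the Lebesgue measure, or the uniform law on a regular grid of mesh at most $n^{-1/(2s+d)}$. In this standard model, the minimax $\LL^2$ rate is thus $n^{-s/(2s+d)}$ up to logarithms, whether or not $v$ is known. The lower bound is Theorem \ref{th:lower}(i), which uses a constant vector field.

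As an example, take the discrete TCP model of \cite{AG}. It lives on $[0,1]$, and its kernel is
$$Q(\{y\}|x)\propto\big(1+|y-x/2|^{1/4}\big)^{-1},\qquad y\in\{0,1/N,\dots,(N-1)/N\}.$$
All these probabilities lie in $[1/(2N),2/N]$. Replace the unit growth speed by an unknown Lipschitz one, and let $\lambda$ be Lipschitz and positive. On any compact subinterval of $(0,1)$, our results apply after rescaling, provided that $N$ exceeds a constant multiple of $n^{1/3}$. Up to logarithms, the $\LL^p$ error is at most $n^{-1/3}$ for $p\le3$, and at most $n^{-(1+1/p)/4}$ for $p>3$. Smoothing the hazard near $t=0$ only guarantees $n^{-1/4}$. A grid that stays fixed as $n$ grows, as in \cite{AG}, is outside our assumptions.

\appendix
\section{Proofs}\label{s:proofs}

\subsection{Proof of Proposition \ref{p:entropy}}

Let $0<\eta<1/4$, and let $M$ be the smallest integer such that $\delta:=2^{-M}\le\eta^{1/\min(s,1)}$. Then $M\le C\log(1/\eta)$, and $h$ varies by at most $C\eta$ between points at distance $C\delta$.

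\paragraph{Norming sets.} Let $q$ be the dimension of the space of polynomials of degree less than $s$ on $\R^d$. We claim that every nonempty set $F\subset[-L,L]^d$ has a subset $F^\circ$ with at most $C\eta^{-d/s}M^q$ points such that
\begin{equation}\label{eq:norming}
\|g\|_{C^s(\R^d)}\le2L\quad\Longrightarrow\quad\sup_F|g|\le\Big(1+\frac1M\Big)\max_{F^\circ}|g|+C\eta.
\end{equation}
Cover $[-L,L]^d$ by at most $C\eta^{-d/s}$ cubes of side $\eta^{1/s}$, and let $B$ be one that meets $F$. The restrictions of the polynomials to $F\cap B$, with the uniform norm, form a normed space of dimension at most $q$. Its unit sphere has a $\gamma$-net with at most $(3/\gamma)^q$ elements, where $\gamma=1/(2M+2)$. For each element of the net, put in $F^\circ$ a point of $F\cap B$ where its absolute value is at least $1-\gamma$. Every polynomial of norm one then has absolute value at least $1-2\gamma=M/(M+1)$ at one of these points. On $B$, the function $g$ is within $C\eta$ of a Taylor polynomial. This proves \eqref{eq:norming}.

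\paragraph{Coding.} Given a pair $(\lambda,\Phi)$, define for $0\le k\le M$
$$F_k=\bigcup_{0\le i<2^k}\Phi_{i2^{-k}}(U)\subset[-L,L]^d.$$
Thus $F_0=U$ and $F_{k+1}=F_k\cup\Phi_{2^{-k-1}}(F_k)$. The code of the pair is the following list, in which all coordinates are rounded to precision $\delta$:
\begin{itemize}
\item for each $k<M$, the pairs $(x,\Phi_{2^{-k-1}}x)$, $x\in F_k^\circ$;
\item the pairs $(x,\lambda(x))$, $x\in F_M^\circ$.
\end{itemize}
The logarithm of the number of possible codes is at most $C\eta^{-d/s}M^{q+2}$.

Let $(\lambda,\Phi)$ and $(\lambda',\Phi')$ have the same code, and let $h,h'$ be their hazards. With the sets $F_k$ of the first pair, put
$$D_k=\sup\big\{|h(t,x)-h'(t,x)|:\ 0\le t\le2^{-k},\ x\in F_k\big\}.$$
For $x\in F_k^\circ$, let $x'$ be the corresponding point in the list of the second pair. If $k=M$, then $|\lambda(x)-\lambda'(x')|\le\delta$ and $|x-x'|\le C\delta$. Hence $|h-h'|(t,x)\le C\eta$ for $t\le\delta$, and \eqref{eq:norming} gives $D_M\le C\eta$.

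Now let $k<M$, $\tau=2^{-k-1}$ and $x\in F_k^\circ$. For $t\le\tau$, we have $|h-h'|(t,x)\le D_{k+1}$. For $\tau<t\le2\tau$, relation \eqref{eq:shift} gives $h(t,x)=h(t-\tau,\Phi_\tau x)$ and
$$h'(t,x)=h'(t,x')+O(\eta)=h'(t-\tau,\Phi'_\tau x')+O(\eta)=h'(t-\tau,\Phi_\tau x)+O(\eta).$$
Since $\Phi_\tau x\in F_{k+1}$, we obtain $|h-h'|(t,x)\le D_{k+1}+C\eta$. Applying \eqref{eq:norming} for each $t$ yields
$$D_k\le(1+1/M)D_{k+1}+C\eta.$$
Therefore $D_0\le CM\eta$. Take $\eta=c\e/\log(1/\e)$ with $c$ small enough that $D_0\le\e$, and keep one element of $\mathcal H$ for each code that occurs.\hfill$\Box$

\subsection{Proof of Proposition \ref{p:predict}}

Write $r=r(y)\le L$, and let $f_*$ attain the minimum that defines it. Let $k_*$ be the smallest $k\ge0$ with $2^k\rho\ge r$. Then $k_*\le C\ell$ and $2^{k_*}\rho\le\rho+2r$. Every test function satisfies
\begin{equation}\label{eq:best}
\Big|\int\phi\,(f_*-y)\Big|\le A\|\phi\|_1+r.
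\end{equation}
Hence $\|f_*-g_u\|_{u,k_*}\le2$, so the index $k(u)$ selected in $\Psi_u(g_u)$ is at most $k_*$.

Let $\pi_u(f)$ be the normalized weight of $f$ in $\Psi_u(g_u)$. Define the noiseless weights
$$w_u(f)=\exp\big(-\|f-y\|_{u,k(u)}\big),\qquad W_u=\sum_{f\in\mathcal C}w_u(f).$$
Since $\|g_u-y\|_{u,k(u)}\le1$, the triangle inequality and the definition of $k(u)$ give
\begin{equation}\label{eq:weights}
\pi_u(f)\le e^2w_u(f)/W_u\qquad\text{and}\qquad e^{-3}\le W_u\le\#\mathcal C.
\end{equation}
Set $\xi_u(f)=(|f(u)-y(u)|-\theta-3A)_+\le L$. By convexity, it suffices to bound $n^{-1}\sum_u\sum_f\pi_u(f)\xi_u(f)$.

Call $f$ \emph{active} at $u$ if $\|f-y\|_{u,k(u)}\le H$. By \eqref{eq:weights}, the inactive curves have total weight at most $e^5e^{-H}\#\mathcal C=e^5/n$. Their contribution is at most $C\rho$.

\paragraph{Loss of one curve while it is active.} Fix a curve $f$ that is active at some time, and let $v$ be the smallest such time. Let $I=\{t\in[v,1]:|f-f_*|(t)>\theta\}$ and $\phi=\sg_\theta(f-f_*)\ind_{[v,1]}\in\mathcal F_v$. Activity at $v$ and \eqref{eq:best} give
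$$\int_I|f-f_*|=\int\phi\,(f-y)+\int\phi\,(y-f_*)\le(H+1)A|I|+H2^{k_*}\rho+r.$$
The first term on the right equals $\theta|I|/2$, which is at most half of the left side. So $\int_I|f-f_*|\le2(H2^{k_*}\rho+r)$. By the bound on the oscillations,
\begin{equation}\label{eq:active}
\frac1n\sum_{u:\,f\text{ active at }u}\xi_u(f)\le\int_v^1\big(|f-y|-\theta-A\big)_+\le\int_I|f-f_*|+r\le C\ell(\rho+r).
\end{equation}

\paragraph{Freezing the weights.} Partition $\mathbb T$ according to the value of $(k(u),\lfloor\log W_u\rfloor)$. By \eqref{eq:weights}, there are at most $C\ell^2$ classes. Let $\mathbb T'$ be one of them, and let $u'=\max\mathbb T'$. For $u\in\mathbb T'$, monotonicity of the seminorms gives $w_u(f)\le w_{u'}(f)$, while $W_u\ge W_{u'}/e$. Thus
$$\pi_u(f)\le e^3w_{u'}(f)/W_{u'}\qquad\text{for all }u\in\mathbb T'.$$
The right side does not depend on $u$, and its sum over $f$ is $e^3$. By \eqref{eq:active}, the active curves contribute at most $C\ell(\rho+r)$ on $\mathbb T'$. Summing over the classes ends the proof.\hfill$\Box$

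\subsection{Proof of Proposition \ref{p:pilot}}

\subsubsection{A Bernstein inequality}

The sequence $(Y_i)$ is a Markov chain. Let $P$ be its kernel and $\Pi$ its invariant law, which is the law of $Y_0$ when $Z_0\sim\nu$. Assumption \ref{a:erg} gives $\sup_y\|P^k(y,\cdot)-\Pi\|_{TV}\le Ce^{-k/L}$. The next inequality is of a standard type. We include a proof because we need it for every initial law.

\begin{lemma}\label{l:bern}
For every law of $Z_0$, every bounded Borel $f$ and every $z\ge2$, with probability at least $1-e^{-z}$,
$$\Big|\frac1m\sum_{i=0}^{m-1}f(Y_i)-\Pi f\Big|\le C\sqrt{\frac{z\,\Pi(f^2)}m}+C\,\frac{z\|f\|_\infty}m.$$
\end{lemma}

\begin{proof}
Fix $\sigma\ge0$. Let $D\le2$ be the supremum of the $\LL^z$ norm of the left side over the class of $f$ with $\|f\|_\infty\le1$ and $\Pi(f^2)\le\sigma^2$. For such an $f$, put $F=\sum_{k\ge0}(P^kf-\Pi f)$, so that $\|F\|_\infty\le C$. By the Cauchy--Schwarz inequality,
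$$|P^kf-\Pi f|^2\le Ce^{-k/L}\big(P^k(f^2)+\Pi(f^2)\big),$$
and hence $\Pi(F^2)\le C\sigma^2$. We have
$$\sum_{i<m}(f(Y_i)-\Pi f)=\mathcal M+F(Y_0)-F(Y_m),\qquad\mathcal M=\sum_{i<m}\big(F(Y_{i+1})-PF(Y_i)\big).$$
The martingale $\mathcal M$ has increments $d_i$ bounded by $C$. Its predictable variation $V$ is at most $\sum_{i<m}g(Y_i)$, where $g=P(F^2)$. Since $0\le g\le C$ and $\Pi g\le C\sigma^2$, the function $g/C$ belongs to the class above. Thus $\|V\|_z\le Cm(\sigma^2+D)$.

The Rosenthal--Burkholder inequality \cite[Theorem 4.1]{Pinelis} states that, for $z\geq2$ and with an absolute constant,
$$\|\mathcal M\|_z\le C\big(\sqrt z\,\|V^{1/2}\|_z+z\,\|\max_i|d_i|\,\|_z\big).$$
It yields $D\le C\sqrt{z(\sigma^2+D)/m}+Cz/m$, and so $D\le C(\sigma\sqrt{z/m}+z/m)$. Markov's inequality and homogeneity give the result.
\end{proof}

\subsubsection{Bias and fluctuations}

Define
$$\Gamma_B=\frac1{|B|}\int_B\mathbf p_B\mathbf p_B^\top\,G\,\ud t\,\ud\nu,\qquad O_B=\frac1{|B|}\int_B\mathbf p_B\,hG\,\ud t\,\ud\nu.$$
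As $t^\star>1$ on $U$, these are the stationary means of $\wh\Gamma_B$ and $\wh O_B$. On $\Omega$, we have $e^{-L}\le G\le1$. If $C_0$ is large, equivalence of norms shows that the absolute value of any polynomial of degree less than $s$ is at least half its supremum over $B$ on some closed cube of side $b_n$ interior to $B$. Assumption \ref{a:erg} therefore gives $cI\le\Gamma_B\le CI$. It also gives $\Pi(B)\le C|B|$.

Each entry of $\wh\Gamma_B$ is the empirical mean of a function $f$ with $\|f\|_\infty\le Cb_n^{-d}$ and $\Pi(f^2)\le Cb_n^{-d}$. Note that $\ell/(nb_n^d)=b_n^{2s}$. By Lemma \ref{l:bern} and a union bound, the event
$$\mathcal G=\Big\{\max_B\|\wh\Gamma_B-\Gamma_B\|\le Cb_n^s\Big\}$$
has probability at least $1-1/n$. On $\mathcal G$, $\|\wh\Gamma_B^{-1}\|\le C$. On $B$, we can write $h=\mathbf p_B^\top\beta_B+O(b_n^s)$ with $|\beta_B|\le C$, so that $O_B=\Gamma_B\beta_B+O(b_n^s)$. On $\mathcal G$, the function $h^\circ=\sum_B\mathbf p_B^\top\wh\Gamma_B^{-1}O_B$ thus satisfies
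$$\sup_\Omega|h^\circ-h|\le Cb_n^s\le C\e.$$

Condition on $Y_0,\dots,Y_{m-1}$ and suppose that $\mathcal G$ holds. For $\phi\in\mathcal F$,
$$\int_\Omega\phi\,(\wh h_1-h^\circ)=\frac1m\sum_{i=m}^{2m-1}f(Y_i)-\Pi f,\qquad f=\sum_B\Big(\frac1{|B|}\int_B\phi\,\mathbf p_B\Big)^{\!\top}\wh\Gamma_B^{-1}\mathbf p_B.$$
The function $f$ is now fixed, with $\|f\|_\infty\le C\|\phi\|_\infty$ and $\Pi|f|\le C\|\phi\|_1$. Apply the Markov property and Lemma \ref{l:bern} with $z=\log(n\,\#\mathcal F)$. Outside an event of conditional probability at most $1/n$, for every $\phi\in\mathcal F$ this difference is bounded in absolute value by
$$C\sqrt{\frac{z\|\phi\|_1\|\phi\|_\infty}n}+C\,\frac{z\|\phi\|_\infty}n\le C\e\|\phi\|_1+C\,\frac{z\|\phi\|_\infty}{n\e}.$$
This proves the statement for $\wh h_1$. For $\wh h_2$, first condition on $Y_0,\dots,Y_{2m-1}$.\hfill$\Box$

\subsection{Proof of Theorem \ref{th:upper}}

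\subsubsection{One scale}

Fix $\e\in[b_n^s,\bar b_n^s]$, and let $g_*\in\mathcal H_\e$ be within $\e$ of $h$. If $C_1$ is large, Propositions \ref{p:entropy} and \ref{p:pilot} show that $\Delta(g_*)\le\rho$ with probability at least $1-2/n$. Then $\Delta(\wh g)\le\rho$ as well. Let $I=\{|\wh g-g_*|>4a\}$. The test function $\sg_{4a}(\wh g-g_*)$ gives
$$\int_I|\wh g-g_*|\le2a|I|+2\rho\le\frac12\int_I|\wh g-g_*|+2\rho.$$
Hence $\int_\Omega(|\wh g-h|-5a)_+\le4\rho$. Every curve $\wh g(\cdot,z)$, $z\in U$, is uniformly within $Cn^{-\min(s,1)}\le a$ of an element of $\mathcal C$. Since $A=6a$, it follows that
\begin{equation}\label{eq:misfit}
\int_Ur\big(h(\cdot,z)\big)\,\ud z\le4\rho.
\end{equation}

Next, apply Proposition \ref{p:pilot} to $\wh h_2$ and to the functions
$$(t,z)\mapsto\phi(t+u)\,\ind_{\{t\le1-u\}}\,\kappa_{x,\e^{1/s}}(z),\qquad u\in\mathbb T,\ \phi\in\mathcal F_u,\ x\in K.$$
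There are at most $n^C$ of them, and they depend on the data only through $Y_0,\dots,Y_{2m-1}$. By \eqref{eq:kernel}, with probability at least $1-2/n$, we have for all such $u,\phi,x$
$$\Big|\int_u^1\phi(t)\,(\wt h-h)(t-u,x)\,\ud t\Big|\le C\e\|\phi\|_1+\frac{C\ell}{n\,\e^{1+d/s}}\le A\|\phi\|_1+\rho.$$
In other words,
\begin{equation}\label{eq:proxy}
\forall\,x\in K,\ \forall\,u\in\mathbb T,\qquad\big\|\wt h(\cdot-u,x)-h(\cdot-u,x)\big\|_{u,0}\le1.
\end{equation}

Suppose that \eqref{eq:misfit} and \eqref{eq:proxy} hold. Set
$$\Xi_u(x)=\Big(\big|\Psi_u\big(\wt h(\cdot-u,x)\big)-\lambda(x)\big|-\theta-3A\Big)_+\quad\text{for }x\in K,$$
and $\Xi_u=0$ outside $K$. Fix $z\in U$ and let $y=h(\cdot,z)$. Put $g_u=\wt h(\cdot-u,\Phi_uz)$ if $\Phi_uz\in K$, and $g_u=y$ otherwise. By \eqref{eq:orbit} and \eqref{eq:proxy}, $\|g_u-y\|_{u,0}\le1$. The oscillation condition of Proposition \ref{p:predict} follows from Assumption \ref{a:reg}. Therefore
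$$\frac1n\sum_{u\in\mathbb T}\Xi_u(\Phi_uz)\le C\ell^3\big(\rho+r(h(\cdot,z))\big).$$
Using convexity, then Assumption \ref{a:vac}, then \eqref{eq:misfit}, we get
$$\int_K\big(|\wh\lambda_\e-\lambda|-\theta-3A\big)_+\le\frac1n\sum_{u\in\mathbb T}\int_K\Xi_u\le L\int_U\frac1n\sum_{u\in\mathbb T}\Xi_u(\Phi_uz)\,\ud z\le C\ell^3\rho.$$
If $C_2$ is large, $\theta+3A+\e\le C_2\ell\e$. Markov's inequality then shows that, with probability at least $1-4/n$,
\begin{equation}\label{eq:weak}
\big|\{x\in K:\ |\wh\lambda_\e(x)-\lambda(x)|>C_2\ell\e\}\big|\le\frac{C\ell^3\rho}\e\le\frac{C\ell^C}{n\,\e^{p_*}}.
\end{equation}

\subsubsection{Combination of the scales}

By Proposition \ref{p:pilot} with $\e=\e_0$ and by Taylor's formula, with probability at least $1-2/n$,
$$\sup_K|\wh\lambda^{(0)}-\lambda|\le C\e_0+\frac{C\ell}{n\,\e_0\,\bar b_n^{\,d+1}}\le C\e_0\le\eta_0.$$
Since $J\le C\ell$, this bound and \eqref{eq:weak} for $\e_1,\dots,\e_J$ hold together with probability at least $1-C\ell/n$. We work on this event.

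Let $B_j=\{x\in K:|\wh\lambda_{\e_j}(x)-\lambda(x)|>\eta_j\}$. Suppose that $0\le j\le J$ and $x\notin B_1\cup\dots\cup B_j$. Projection onto an interval that contains $\lambda(x)$ does not increase the distance to $\lambda(x)$. By induction, $|\wh\lambda^{(j)}(x)-\lambda(x)|\le\eta_j$. The later steps move the estimate by at most $\sum_{i\ge j}\eta_i\le2\eta_j$, so $|\wh\lambda(x)-\lambda(x)|\le3\eta_j$.

The case $j=0$ is the uniform bound. Splitting $K$ according to the first $j$ such that $x\in B_j$, we also obtain
$$\int_K|\wh\lambda-\lambda|^{p_*}\le(3\eta_J)^{p_*}+\sum_{j=1}^J(3\eta_{j-1})^{p_*}|B_j|\le\frac{C\ell^C}n,$$
by \eqref{eq:weak} and because $\e_J^{p_*}\le(2b_n^s)^{p_*}=2^{p_*}\ell/n$.

For $p\le p_*$, the $\LL^p$ bound follows from H\"older's inequality, as $1/p_*=s/(2s+d)$. For $p_*<p<\infty$, use $\|f\|_p^p\le\|f\|_\infty^{p-p_*}\|f\|_{p_*}^{p_*}$ and the identity
$$\frac{s(p-p_*)}{2s+d+1}+1=\frac{sp+1}{2s+d+1}.$$
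This ends the proof.\hfill$\Box$

\subsection{Proof of Theorem \ref{th:lower}}

We use Assouad's method \cite[Chapter 2]{Tsybakov}. The observations are independent and identically distributed. For hazards $h,h'\ge1$, the Kullback--Leibler divergence between the laws of the samples is
\begin{equation}\label{eq:KL}
n\int_U\int_0^\infty G\Big(h\log\frac h{h'}-h+h'\Big)\ud t\,\ud\nu\le n\int_U\int_0^\infty(h-h')^2\,\ud t\,\ud\nu.
\end{equation}
In each case, we construct pairs $(\lambda_\omega,\Phi^\omega)$ indexed by $\omega\in\{0,1\}^N$, and disjoint balls $V_j=B(x_j,b)\subset K$. For a small constant $\gamma>0$, they have the following two properties whenever $\omega$ and $\omega'$ differ only at $j$:
\begin{itemize}
\item $|\lambda_\omega-\lambda_{\omega'}|=\gamma b^s$ on $V_j$;
\item the divergence \eqref{eq:KL} is at most $C\gamma^2\le1/2$.
\end{itemize}
By Pinsker's inequality, for $x\in V_j$,
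$$\mathbb E_\omega|\check\lambda(x)-\lambda_\omega(x)|+\mathbb E_{\omega'}|\check\lambda(x)-\lambda_{\omega'}(x)|\ge\gamma b^s/2.$$
Average over $\omega$, integrate over $V=\bigcup_jV_j$ and apply H\"older's inequality. This gives
\begin{equation}\label{eq:assouad}
\max_\omega\mathbb E_\omega\|\check\lambda-\lambda_\omega\|_{\LL^p(K)}\ge\frac{\gamma b^s}4\,|V|^{1/p}.
\end{equation}

Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $\mathbf e$ be the first basis vector, and let $T_tx=x+t\mathbf e/8$. In all three constructions, the derivatives of $h_\omega-1$ of order $k\le\lceil s\rceil$ are bounded by $C\gamma b^{s-k}$. Hence $\|h_\omega\|_{C^s}\le1+C\gamma\le L$ for small $\gamma$. Points move by at most $1/4$ up to time $1$, so Assumption \ref{a:reg} holds.

\paragraph{(i)} Let $b=n^{-1/(2s+d)}$, and choose $N\ge cb^{-d}$ disjoint balls $B(x_j,2b)\subset K$. Take $\Phi^\omega=T$, which satisfies Assumption \ref{a:vac}, and
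$$\lambda_\omega(x)=1+\gamma b^s\sum_j\omega_j\,\zeta(|x-x_j|/b).$$
Changing $\omega_j$ modifies $h_\omega(\cdot,x)$ only for $x$ in a tube of radius $2b$, whose $\nu$-mass is at most $Cb^{d-1}$. The modification lasts for a time at most $Cb$. So \eqref{eq:KL} is at most $C\gamma^2nb^{2s+d}=C\gamma^2$. Since $|V|\ge c$, \eqref{eq:assouad} proves (i).

\paragraph{(ii)} Let $b=n^{-1/(2s+d+1)}$ and $M=30\|\zeta'\|_\infty\ge1$. Choose $N\ge cb^{1-d}$ disjoint balls $B(x_j,2Mb)\subset K$ centered on the hyperplane $\{x\cdot\mathbf e=1/2\}$. Set
$$\mu(x)=1+\gamma b^s\zeta\Big(\frac{x\cdot\mathbf e-1/2}b\Big),\qquad\psi_\omega(x)=x+3b\,\mathbf e\sum_j\omega_j\,\zeta\Big(\frac{|x-x_j|}{Mb}\Big).$$
The matrix $D\psi_\omega-I$ has rank at most one and norm at most $1/10$. Thus $\psi_\omega$ is a diffeomorphism of $\R^d$ with Jacobian in $[0.9,1.1]$. Define
$$\lambda_\omega=\mu\circ\psi_\omega,\qquad\Phi_t^\omega=\psi_\omega^{-1}\circ T_t\circ\psi_\omega,\qquad\text{so that}\qquad h_\omega(t,x)=\mu\big(\psi_\omega(x)+t\mathbf e/8\big).$$
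For $t\le1$, the diffeomorphism $\Phi_t^\omega$ has Jacobian at most $2$ and moves points by at most $1/8+6b\le1/4$. Hence Assumption \ref{a:vac} holds.

On $V_j$, we have $\lambda_\omega=1+\gamma b^s(1-\omega_j)$. Changing $\omega_j$ modifies $h_\omega(\cdot,x)$ only for $x\in B(x_j,2Mb)$, a set of $\nu$-mass at most $Cb^d$. In particular, trajectories that start upstream of this ball carry no information on $\omega_j$. Each curve $h_\omega(\cdot,x)$ differs from $1$ for a time at most $32b$. So \eqref{eq:KL} is at most $C\gamma^2nb^{2s+d+1}=C\gamma^2$. Since $|V|\ge cb$, \eqref{eq:assouad} proves (ii).

\paragraph{(iii)} Let $b=n^{-1/(2s+d+1)}$, and choose $N\ge cb^{-d}$ disjoint open balls $B(x_j,2b)\subset K$. The flow fixes all points outside these balls. Inside the $j$th ball it moves points radially, the center leaving in the direction $\mathbf e$, with
$$|\Phi_tx-x_j|^2=\min\big(|x-x_j|^2+bt,\ 4b^2\big).$$
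This is a semigroup, and it empties the balls by time $4b$. Take $\lambda_\omega(x)=1+\gamma b^s\sum_j\omega_j\zeta(|x-x_j|^2/b^2)$. Then
$$h_\omega(t,x)=1+\gamma b^s\sum_j\omega_j\,\zeta\Big(\frac{|x-x_j|^2}{b^2}+\frac tb\Big),$$
and \eqref{eq:KL} is at most $C\gamma^2nb^{2s+d+1}=C\gamma^2$. Since $|V|\ge c$, \eqref{eq:assouad} proves (iii).\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:minimax}}

The lower bounds follow from Theorem \ref{th:lower}(i) and (ii). The upper bound on $\mathcal R_n(p)$ follows from Theorem \ref{th:upper}, since the loss is at most $L$ on the exceptional event.

Suppose now that $\Phi$ is known. Let $\chi$ be the image of the Lebesgue measure on $\Omega$ under $(t,z)\mapsto\Phi_tz$. By Assumption \ref{a:vac}, the Lebesgue measure on $K$ has a density $w\le L$ with respect to $\chi$. For $x\in K$, set $\phi_x(t,z)=(w\kappa_{x,b_n})(\Phi_tz)$. By \eqref{eq:kernel},
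$$\|\phi_x\|_1\le C,\qquad\|\phi_x\|_\infty\le Cb_n^{-d},\qquad\int_\Omega\phi_xh=\int_K\kappa_{x,b_n}\lambda=\lambda(x)+O(b_n^s).$$
There are at most $(n+1)^d$ such functions. By Proposition \ref{p:pilot} with $\e=b_n^s$, the estimator $x\mapsto\int_\Omega\phi_x\wh h_1$ has uniform error at most $Cb_n^s$ with probability at least $1-2/n$. Projecting it onto $[0,L]$ gives the bound in expectation.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:adapt}}

We use Lepski's method \cite{Lepski}. The constants in the preceding proofs can be chosen uniformly for $s\in[s_-,s_+]$. Moreover, $\|h\|_{C^\sigma}\le C\|h\|_{C^s}$ for $s_-\le\sigma\le s$.

For $\sigma$ in the grid $(s_-+\ell^{-1}\mathbb Z)\cap[s_-,s_+]$, let $\wh\lambda^\sigma$ be the estimator of Theorem \ref{th:upper} with parameters $(\sigma,CL)$. Let $\delta(\sigma,p)=C\ell^Cn^{-\alpha(\sigma,p)}$ be its error bound, which is nonincreasing in $\sigma$. Define $\wh s$ as the largest grid point $\sigma$ such that
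$$\|\wh\lambda^\sigma-\wh\lambda^{\sigma'}\|_{\LL^p(K)}\le2\delta(\sigma',p)\qquad\text{for all grid points }\sigma'\le\sigma\text{ and all }1\le p\le\infty.$$
Let $s_*$ be the largest grid point not exceeding $s$. With probability at least $1-C\ell^2/n$, the bounds of Theorem \ref{th:upper} hold for all grid points $\sigma\le s_*$. On this event $\wh s\ge s_*$, and hence $\|\wh\lambda^{\wh s}-\lambda\|_{\LL^p(K)}\le3\delta(s_*,p)$.

The function $\alpha(\cdot,p)$ is Lipschitz, uniformly in $p$, and $s-s_*\le1/\ell$. So $\delta(s_*,p)\le C\delta(s,p)$. The exceptional event adds at most $C\ell^2/n$ to the risk.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AD} R. Aza\"is and S. Denis. Asymptotic analysis and practical evaluation of jump rate estimators in piecewise-deterministic Markov processes. arXiv:2502.14621, 2025.

\bibitem{ADG} R. Aza\"is, F. Dufour and A. G\'egout-Petit. Non-parametric estimation of the conditional distribution of the interjumping times for piecewise-deterministic Markov processes. \emph{Scand. J. Stat.}, 41, 2014.

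\bibitem{AG} R. Aza\"is and A. Genadot. A new characterization of the jump rate for piecewise-deterministic Markov processes with discrete transitions. arXiv:1606.06130, 2016.

\bibitem{AMG} R. Aza\"is and A. Muller-Gueudin. Optimal choice among a class of nonparametric estimators of the jump rate for piecewise-deterministic Markov processes. \emph{Electron. J. Stat.}, 10:3648--3692, 2016.

\bibitem{BIMNP} D. Bagkavos, A. Isakson, E. Mammen, J. P. Nielsen and C. Proust-Lima. Superefficient estimation of future conditional hazards based on time-homogeneous high-quality marker information. \emph{Biometrika}, 112(2):asaf008, 2025.

\bibitem{Davis} M. H. A. Davis. \emph{Markov Models and Optimization}. Chapman \& Hall, 1993.

\bibitem{Doumeche} N. Doum\`eche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.

\bibitem{KNP} T. Kociumaka, G. Navarro and N. Prezza. Toward a definitive compressibility measure for repetitive sequences. \emph{IEEE Trans. Inform. Theory}, 69, 2023.

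\bibitem{Krell} N. Krell. Statistical estimation of jump rates for a specific class of piecewise deterministic Markov processes. arXiv:1406.2845, 2014.

\bibitem{KS} N. Krell and \'E. Schmisser. Nonparametric estimation of jump rates for a specific class of piecewise deterministic Markov processes. \emph{Bernoulli}, 27(4):2362--2388, 2021.

\bibitem{Lalley} S. P. Lalley. Beneath the noise, chaos. \emph{Ann. Statist.}, 27, 1999.

\bibitem{Lepski} O. V. Lepski. Asymptotically minimax adaptive estimation I: Upper bounds. Optimally adaptive estimates. \emph{Theory Probab. Appl.}, 36, 1991.

\bibitem{LW} N. Littlestone and M. K. Warmuth. The weighted majority algorithm. \emph{Inform. and Comput.}, 108:212--261, 1994.

\bibitem{Nielsen} J. P. Nielsen. Super-efficient hazard estimation based on high-quality marker information. \emph{Biometrika}, 86, 1999.

\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

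\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Yang} Y. Yang. Mixing strategies for density estimation. \emph{Ann. Statist.}, 28:75--87, 2000.

\bibitem{Yatracos} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13:768--774, 1985.

\end{thebibliography}
\end{document}
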